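\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\setlist{itemsep=0pt}

\title{Exponentially Converging Pipeline Schedule\\for Bandwidth Optimal Allgather}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give allgather schedules that approach the optimal bandwidth runtime $T^*$ exponentially fast in the number of steps. The pipelined trees of Zhao and Krishnamurthy~\cite{zk} reach $T^*$ in the limit, and running them for $P$ steps with equal chunks guarantees a relative excess of order $1/P$. On every topology with $N\geq3$ compute nodes and any number of switches, and for every $P\geq 2N-4$, we construct a $P$-step schedule with relative excess at most $8\rho^P$, where $\rho=1-1/(N-1)$. The construction is strongly polynomial and uses no coding. The bound is tight up to an absolute constant: for every $N\geq4$ there is a topology on which even coded schedules have excess at least $\rho^P/40$. When every step has a fixed startup cost, the overhead above $T^*$ therefore grows only logarithmically in the data size, where equal chunks give a square root. We also determine the Eulerian topologies on which finitely many steps attain $T^*$ exactly. Reversing the schedules gives reduce-scatter.
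\end{abstract}

\section{Introduction}

This section sets up the problem and summarizes the results. We define the cost model and recall the optimal bandwidth runtime in \S\ref{sec:model}. We then ask in \S\ref{sec:cost} how quickly a schedule can approach it, and in \S\ref{sec:dilemma} when a schedule can reach it.

\subsection{Optimal Bandwidth Runtime}\label{sec:model}

A topology is a digraph $G=(V=V_s\cup V_c,E)$ with positive rational link bandwidths $b_e$. The nodes of $V_s$ are \textit{switches}, and the $N=|V_c|\geq 3$ \textit{compute nodes} can all reach one another. In allgather, each compute node starts with a shard of size $M/N$ and must end with all $N$ shards. Data is arbitrarily divisible.

We use the synchronous $\alpha$--$\beta$ model, as in~\cite{bfb}. A schedule is a sequence of $P$ \textit{steps}. In a step, each compute node may send a message to every other compute node, using only what it held when the step began. Within that step, the message travels over one or more paths whose interior nodes are switches. Switches do not store, copy or combine data. If link $e$ carries an amount $m_e$ in the step, then the step has duration $\max_e m_e/b_e$. The \textit{bandwidth runtime} $T_B$ is the sum of the durations. The \textit{total runtime} is $\alpha P+T_B$, where $\alpha>0$ is the startup cost of a step.

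Our schedules only forward pieces of shards. Our lower bounds also cover \textit{coded} schedules, in which message sizes and routes are fixed in advance but a message may be any function of the sender's data.

Let $T^*$ be the infimum of $T_B$ over all schedules. Call $G$ \textit{Eulerian} if ingress and egress bandwidth agree at every node. The main theorem of Zhao and Krishnamurthy~\cite{zk} constructs a packing of spanning trees showing that, for Eulerian $G$,
\begin{equation}\label{eq:cut}
T^*=\frac MN\max_{\substack{S\subset V\\ 0<|S\cap V_c|<N}}\frac{|S\cap V_c|}{B_G^+(S)},
\end{equation}
where $B_G^+(S)$ is the bandwidth leaving $S$. A maximizing $S$ is a \textit{bottleneck cut}.

\subsection{Cost of Pipelining}\label{sec:cost}

A tree packing specifies how much data each link carries. To turn it into a schedule, one normally cuts the data of every tree into $K$ equal chunks and sends them one behind another. For trees of height $h$, this takes $K+h-1$ steps and guarantees
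\[
T_B\leq\Bigl(1+\frac{h-1}{K}\Bigr)T^*.
\]
Relative excess $\varepsilon$ thus takes about $h/\varepsilon$ steps, and $h$ may be as large as $N-1$. The best choice of $K$ gives total runtime $T^*+O(\sqrt{h\alpha T^*}+h\alpha)$.

Our main result replaces this with exponential convergence. Throughout the paper,
\[
\rho=1-\frac1{N-1}.
\]
On every topology, Eulerian or not, and for every $P\geq2N-4$, Theorem~\ref{thm:main} gives a $P$-step schedule with
\begin{equation}\label{eq:main}
T_B\leq(1+8\rho^P)\,T^*.
\end{equation}
For every $N\geq4$, Theorem~\ref{thm:lower} gives a bidirectional topology on which all $P$-step schedules have $T_B\geq(1+\rho^P/40)T^*$. The worst-case excess is therefore $\Theta(\rho^P)$, with constants independent of $N$ and $P$. In particular, excess $\varepsilon<1$ needs at most $(N-1)\ln(1/\varepsilon)+2N$ steps, and the total runtime becomes
\[
T^*+O\Bigl(N\alpha\log\Bigl(2+\frac{T^*}{N\alpha}\Bigr)\Bigr).
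\]
This improvement uses the fact that every compute node has data of its own. For broadcast and allreduce, excess $1/P$ can be unavoidable (Appendix~\ref{sec:other}).

\subsection{Resolving the Dilemma}\label{sec:dilemma}

Zhao and Krishnamurthy observed on a two-cluster example that a finite schedule cannot keep the bottleneck cut busy to the end while sending each item across it only once. They call this the minimality-or-saturation dilemma. Bound~(\ref{eq:main}) shows that the resulting loss can always be made exponentially small.

Theorem~\ref{thm:exact} determines when there is any loss at all. On an Eulerian topology, \textit{some finite schedule has $T_B=T^*$ if and only if every bottleneck cut leaves exactly one compute node outside}. For example, this holds on every $d$-regular, $d$-edge-connected digraph with equal bandwidths and no switches. For fixed Eulerian $G$ and fixed $\alpha$, as $M$ grows, the optimal total runtime is $T^*+\Theta(1)$ if the condition holds and $T^*+\Theta(\log M)$ if it fails.

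\section{Algorithm Design}

From now on, the unit of data is one shard, so $M/N=1$. The algorithm has three stages:
\begin{itemize}[leftmargin=*]
\item \S\ref{sec:logical}: Replace $G$ by a logical topology on the compute nodes with the same $T^*$.
\item \S\ref{sec:trees}: Pack \textit{consistent families} into the logical topology. Such a family has one spanning tree per root, and its trees agree with each other on subtrees.
\item \S\ref{sec:timing}: Order the data on each edge so that the edges stay evenly loaded while the step duration shrinks by a factor $\rho$ per step.
\end{itemize}
The matching lower bound is in \S\ref{sec:fixedP}, and exact optimality is treated in \S\ref{sec:exact}. Proofs are collected in Appendix~\ref{sec:proofs}.

The closest earlier work is~\cite{zk} and its development in ForestColl~\cite{forestcoll}. We take from them the plan of removing switches and then packing trees. Yang~\cite{yang} extends~(\ref{eq:cut}) to unequal shards and computes the packing much faster. Those results concern the fluid limit, and Yang names joint bandwidth and delay optimality as a next step. For finitely many steps, SCCL~\cite{sccl} finds optimal tradeoffs on small topologies with a solver, and Zhao et al.~\cite{bfb} attain $T^*$ exactly on several structured classes. Emdin, Guerraoui and Paramonov~\cite{egp} characterize the completion time of coded broadcast by cuts in the time-expanded network, and match it without coding up to a logarithmic factor on undirected graphs. Our lower bounds use cuts of the same kind.

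Unequal chunk sizes are also an old idea: Wang et al.~\cite{wang} use them on a single chain of store-and-forward stages. In a tree packing, however, many trees share each saturated link, and a poor packing cannot be repaired by timing. Take the complete digraph on $\{0,1,2,3\}$ with unit bandwidths. The paths $0132$, $1203$, $2310$, $3021$ use every link once and form an optimal packing. Each shard crosses two unit links in series, so every $P$-step schedule on these trees has excess at least $1/P$, by the argument of Proposition~\ref{prop:broadcast}. The new ingredients here are a packing in which this cannot happen and an explicit timing rule for it.

\paragraph{Notation} We write $\delta^+(S)$ and $\delta^-(S)$ for the sets of edges leaving and entering $S$, and $x(A)=\sum_{e\in A}x_e$. For a given schedule, $R_t$ is the total duration of the steps after step $t$. Thus $R_0=T_B$, and $R_t=0$ for $t\geq P$.

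\subsection{Logical Topology}\label{sec:logical}

A \textit{logical topology} assigns a bandwidth $x_{uv}\geq0$ to each ordered pair of distinct compute nodes. Its edges are the pairs with $x_{uv}>0$. It is \textit{routable} if $G$ can simultaneously carry, for all pairs, a flow of value $x_{uv}$ from $u$ to $v$ that visits no other compute node. In that case, a step that sends at most $\tau x_e$ over every logical edge $e$ can be completed in time $\tau$. For $\theta\geq0$, call $(x,\theta)$ \textit{feasible} if $x\geq0$ and
\begin{equation}\label{eq:feasible}
x(\delta^+(S))\geq\theta|S|\qquad\text{for all }S\subsetneq V_c.
\end{equation}

\begin{restatable}{proposition}{proplogical}\label{prop:logical}
Let $\theta^*$ be the largest $\theta$ for which $(x,\theta)$ is feasible with some routable $x$. Then $\theta^*$, such an $x$ and its routing can be computed in strongly polynomial time. Every allgather schedule, coded or not, has $T_B\geq1/\theta^*$.
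\end{restatable}

This stage is routine linear programming. On an Eulerian topology, the edge splitting of~\cite{zk} can be used instead. We will see that $T^*=1/\theta^*$.

\subsection{Consistent Tree Construction}\label{sec:trees}

We use Edmonds' branching theorem in the following form, obtained from the integer version by clearing denominators.

\begin{theorem}[Edmonds~\cite{edmonds73}]\label{thm:edmonds}
If $(x,\theta)$ is rational and feasible, then there are weighted spanning out-trees on $V_c$ such that the trees at each root have total weight $\theta$ and the trees using each edge $e$ have total weight at most $x_e$.
\end{theorem}

A \textit{family} $\cF=(F_r)_{r\in V_c}$ consists of one spanning out-tree $F_r$ for each root $r$. Its \textit{load} on an edge $e$ is
\[
a_e(\cF)=|A_e|,\qquad\text{where } A_e=\{r: e\in F_r\}.
\]
The head of $e$ is not in $A_e$, so $a_e(\cF)\leq N-1$. Call the family \textit{consistent} if, for all $r$ and $u$, the subtree of $F_r$ rooted at $u$ is contained in $F_u$. In other words, if the $r$--$v$ path of $F_r$ visits $u$, then it continues as the $u$--$v$ path of $F_u$. Wherever $u$ relays another node's data, it also sends its own.

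This subpath property is familiar from unique shortest paths. It also holds for minimum-weight out-trees.

\begin{restatable}{theorem}{thmconsistent}\label{thm:consistent}
Suppose a strongly connected digraph has edge weights for which the minimum-weight spanning out-tree $F_r$ is unique for each root $r$. Then $(F_r)_r$ is consistent.
\end{restatable}

For integer weights $w$ on edges $e_1,\dots,e_m$, we break ties by using the weights $2^{m+1}w(e_i)+2^i$. The resulting trees are unique and have minimum $w$-weight. They can be found by the contraction algorithm for optimum branchings~\cite{edmonds67}. We call them the \textit{minimum family} for $w$.

Algorithm~\ref{algo:pack} subtracts minimum families one at a time. It chooses the weights so that no capacity is wasted on cuts already known to be tight. This way of tracking tight cuts is in the spirit of Gabow and Manu~\cite{gabowmanu}, who subtract single trees. The largest multiple of a load vector $a$ that can be subtracted is
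\begin{equation}\label{eq:lambda}
\lambda=\min\left\{\theta,\ \ \min_{e:\,a_e>0}\frac{x_e}{a_e},\ \ \min_{S\subsetneq V_c:\,a(\delta^+(S))>|S|}\frac{x(\delta^+(S))-\theta|S|}{a(\delta^+(S))-|S|}\right\}.
\end{equation}

\begin{algorithm}[tb]
\caption{Consistent Tree Construction}\label{algo:pack}
\DontPrintSemicolon
\KwIn{A rational feasible pair $(x,\theta)$.}
\KwOut{Weighted consistent families.}
$\cL\leftarrow\emptyset$\;
\While{$\theta>0$}{
For each $e$ with $x_e>0$, set $w(e)\leftarrow|\{S\in\cL:e\in\delta^+(S)\}|$.\;
Let $\cF$ be the minimum family for $w$ on these edges, and set $a\leftarrow a(\cF)$.\;
Compute $\lambda$ from~(\ref{eq:lambda}) and output $\cF$ with weight $\lambda$.\;
If some set $S$ attains the minimum $\lambda$ in~(\ref{eq:lambda}), add one such set to $\cL$.\;
$(x,\theta)\leftarrow(x-\lambda a,\ \theta-\lambda)$\;
}
\end{algorithm}

\begin{restatable}{theorem}{thmpack}\label{thm:pack}
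Given a rational feasible pair $(x,\theta)$ with $m$ edges, Algorithm~\ref{algo:pack} outputs at most $m+1$ consistent families $\cF^i$ with weights $\lambda_i\geq0$ such that $\sum_i\lambda_i=\theta$ and $\sum_i\lambda_i\,a(\cF^i)\leq x$.
\end{restatable}

Consistency therefore costs no bandwidth.

\subsection{Geometric Pipelining}\label{sec:timing}

Fix a consistent family and an edge $e=(u,v)$ that it uses. For $r\in A_e$, consider the $r$--$u$ path of $F_r$. By consistency, every node $q$ on this path lies in $A_e$, and the $q$--$u$ path of $F_q$ is its final segment. These paths therefore form an in-tree $I_e$ on $A_e$ with root $u$. The ancestors of $r$ in $I_e$ are the nodes that relay the data of $r$ towards $e$. Let $n_e(q)$ be the number of nodes in the subtree of $I_e$ rooted at $q$, including $q$.

Identify each shard with the interval $[0,1)$. Give element $\xi$ of shard $r\in A_e$ the \textit{label}
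\begin{equation}\label{eq:label}
\psi_{r,e}(\xi)=\Bigl(1-\frac{\xi}{n_e(r)}\Bigr)\prod_{\substack{q\text{ a proper ancestor}\\\text{of }r\text{ in }I_e}}\Bigl(1-\frac1{n_e(q)}\Bigr)\ \in(0,1].
\end{equation}
Edge $e$ sends data in decreasing order of label. This puts the shard of $u$ first and then interleaves the subtrees of $I_e$ in proportion to their sizes, each ordered by the same rule.

For example, on the path $1,2,\dots,N$, edge $e=(j,j+1)$ has $A_e=\{1,\dots,j\}$ and $n_e(q)=q$. The product telescopes to $\psi_{r,e}(\xi)=(r-\xi)/j$. The labels on each edge fill $(0,1]$ evenly, and the label of an element shrinks by a factor $(j-1)/j$ as it moves onto $(j,j+1)$. Both properties extend to all consistent families.

\begin{restatable}{theorem}{thmlabels}\label{thm:labels}
The labels of a consistent family satisfy the following.
\begin{enumerate}[label=\normalfont(\alph*)]
\item For every edge $e$ and interval $J\subseteq(0,1]$, the amount of data whose label on $e$ lies in $J$ is $a_e|J|$.
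\item If $f$ immediately precedes $e$ in $F_r$, then $\psi_{r,e}(\xi)\leq\rho\,\psi_{r,f}(\xi)$ for all $\xi$.
\end{enumerate}
\end{restatable}

We can now give the schedule. Choose the unit of time so that $\theta^*=1$, and apply Theorem~\ref{thm:pack} to $(x,1)$. Assign a share of size $\lambda_i$ of every shard to family $\cF^i$. Cut each share into $N-2$ equal \textit{parts}, identify each part with $[0,1)$, and label it by~(\ref{eq:label}) in its family. For an integer $L\geq0$, run two phases:
\begin{enumerate}[leftmargin=*]
\item \textit{Geometric phase.} In step $t=1,\dots,L$, each edge sends the elements whose label on it lies in $(\rho^t,\rho^{t-1}]$.
\item \textit{Closing phase.} Suppose an element of part $j\in\{1,\dots,N-2\}$ has label at most $\rho^L$ on an edge of depth $d$ in its tree, where edges leaving the root have depth $1$. The element crosses that edge in step $L+j+d-1$.
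\end{enumerate}

\begin{restatable}[Main theorem]{theorem}{thmmain}\label{thm:main}
For every topology with $N\geq3$ compute nodes and every $P\geq2N-4$, the schedule above with $L=P-2N+4$ completes allgather within $P$ steps and has
\[
T_B\leq(1+\rho^{P-2N+4})\,T^*\leq(1+8\rho^P)\,T^*.
\]
It can be computed with a number of arithmetic operations polynomial in $|V|$, $|E|$ and $P$, on numbers of polynomial length.
\end{restatable}

\subsection[Fixed-P Optimality]{Fixed-$P$ Optimality}\label{sec:fixedP}

Let $G_N$ be the path $1,\dots,N$ without switches, with bandwidth $\max\{j,N-j\}$ in each direction between $j$ and $j+1$. Each forward link in its second half is a bottleneck, and each is only slightly faster than the one before it.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For $N\geq4$, every $P$-step allgather schedule on $G_N$, coded or not, has $T_B\geq(1+\rho^P/40)\,T^*$.
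\end{restatable}

Optimizing over $P$ gives nearly matching bounds on the total runtime.

\begin{restatable}{corollary}{cortotal}\label{cor:total}
Let $\Lambda=\ln\frac{T^*}{(N-1)\alpha}$. Every topology has an allgather schedule with total runtime at most
\[
T^*+(N-1)\alpha\,(\max\{\Lambda,0\}+3).
\]
On $G_N$ with $N\geq4$, every schedule has total runtime at least $T^*+(N-2)\alpha\,(\Lambda-3)$.
\end{restatable}

The optimality here is in the worst case over topologies with $N$ compute nodes. A particular topology may admit a better schedule, for instance when it has very shallow optimal trees.

\subsection{Exact Optimality}\label{sec:exact}

Let $G$ be Eulerian, with time scaled so that $T^*=1$. It is convenient to describe a cut by its receiving side $X$. Write $d(X)$ for the bandwidth entering $X$, and let $c(X)=|X\cap V_c|$. Equation~(\ref{eq:cut}) implies
\begin{equation}\label{eq:receive}
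d(X)\geq N-c(X)\qquad\text{whenever }c(X)\geq1.
\end{equation}
Call a network satisfying~(\ref{eq:receive}) \textit{strict} if the inequality is strict whenever $2\leq c(X)\leq N-1$. Thus $G$ is strict exactly when every bottleneck cut leaves a single compute node outside.

We first remove the switches without losing strictness. A \textit{splitting} at a switch $w$ is a nonnegative matrix $s(u,t)$, indexed by the other nodes, with row sums $b_{uw}$ and column sums $b_{wt}$. Applying it deletes $w$, adds bandwidth $s(u,t)$ from $u$ to $t$, and discards loops. The result is again Eulerian, and any flow in it can be routed in the original network. Zhao and Krishnamurthy derive the next theorem from work of Frank~\cite{frank} and Jackson~\cite{jackson}. We state the form obtained by clearing denominators and splitting off all edges at $w$.

\begin{theorem}[Zhao and Krishnamurthy~\cite{zk}]\label{thm:split}
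In an Eulerian network with rational bandwidths satisfying~(\ref{eq:receive}), every switch has a rational splitting that preserves~(\ref{eq:receive}).
\end{theorem}

\begin{restatable}{theorem}{thmstrict}\label{thm:strict}
If the network in Theorem~\ref{thm:split} is strict, then the splitting can be chosen so that the result is strict.
\end{restatable}

In a strict logical topology, we can arrange that every edge either has spare bandwidth or carries some data that its head never forwards. Such data can be postponed to fill the idle time of the closing phase. This gives part~(a) below. Part~(b) is a quantitative form of the dilemma argument in~\cite{zk}.

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
Let $G$ be an Eulerian topology.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If every bottleneck cut leaves exactly one compute node outside, then some uncoded schedule with finitely many steps has $T_B=T^*$.
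\item Otherwise, there is $\gamma=\gamma(G)>0$ such that every $P$-step schedule, coded or not, has $T_B\geq(1+\gamma^P)\,T^*$.
\end{enumerate}
\end{restatable}

\section{Runtime Analysis}\label{sec:runtime}

We verify the complexity claim of Theorem~\ref{thm:main} stage by stage. We have not optimized the exponents, and the algorithm is slower than that of~\cite{yang} for an unrestricted packing.

\paragraph{Logical Topology} The linear program in the proof of Proposition~\ref{prop:logical} has polynomial size, and its constraint matrix has entries in $\{0,\pm1\}$. Tardos' algorithm~\cite{tardos} solves such programs in strongly polynomial time, whatever the right-hand side.

\paragraph{Consistent Tree Construction} There are $O(N^2)$ rounds. Each computes $N$ minimum out-trees and evaluates~(\ref{eq:lambda}). For the latter we use the Newton--Dinkelbach method~\cite{dinkelbach}. For $S\subsetneq V_c$, put
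\[
p(S)=a(\delta^+(S))-|S|,\qquad g_\mu(S)=x(\delta^+(S))-\theta|S|-\mu\,p(S).
\]
Start with $\mu$ equal to the smaller of the first two terms of~(\ref{eq:lambda}), and find a set $S$ minimizing $g_\mu$. As in~\cite{zk}, this takes $N$ maxflows: use capacities $x-\mu a$ and join a new source to every node with capacity $\theta-\mu$. The cut formed by the source and $S$ then has capacity $g_\mu(S)+(\theta-\mu)N$.

If $g_\mu(S)\geq0$, then $\lambda=\mu$. Otherwise $p(S)>0$, and we repeat with the root $\mu'<\mu$ of $g_{\mu'}(S)=0$. If the next minimizer $S'$ also has negative value, then
\[
(\mu-\mu')\,p(S')=g_{\mu'}(S')-g_\mu(S')<-g_\mu(S)=(\mu-\mu')\,p(S).
\]
The positive integer $p(S)\leq N^2$ thus decreases in each repetition, and the whole stage uses $O(N^5)$ maxflows. If $\mu$ was ever decreased, the last violated set attains~(\ref{eq:lambda}). If not, $\theta$ or some $x_e$ becomes zero, and the proof of Theorem~\ref{thm:pack} needs no new set in $\cL$. Each round multiplies a common denominator of $(x,\theta)$ by an integer at most $N^2$, so all numbers keep polynomial length.

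\paragraph{Geometric Pipelining} Each family has $N(N-1)$ label functions. Each is affine in $\xi$, with coefficients of $O(N\log N)$ bits. The elements of one part sent over one edge in one step therefore form an interval, whose endpoints come from inverting an affine function at powers of $\rho$. There are $O(N^5P)$ such intervals. The families and labels do not depend on $P$.

\begin{thebibliography}{99}
\bibitem{sccl} Z.~Cai, Z.~Liu, S.~Maleki, M.~Musuvathi, T.~Mytkowicz, J.~Nelson, and O.~Saarikivi. Synthesizing optimal collective algorithms. In \textit{PPoPP} (2021), 62--75.
\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \textit{Management Science} 13 (1967), 492--498.
\bibitem{edmonds67} J.~Edmonds. Optimum branchings. \textit{J. Res. Nat. Bur. Standards} 71B (1967), 233--240.
\bibitem{edmonds73} J.~Edmonds. Edge-disjoint branchings. In \textit{Combinatorial Algorithms}, Algorithmics Press (1973), 91--96.
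\bibitem{egp} G.~Emdin, R.~Guerraoui, and A.~Paramonov. On the completion time of broadcast. arXiv:2611.37489.
\bibitem{frank} A.~Frank. On connectivity properties of Eulerian digraphs. \textit{Annals of Discrete Mathematics} 41 (1989), 179--194.
\bibitem{gabowmanu} H.~N. Gabow and K.~S. Manu. Packing algorithms for arborescences (and spanning trees) in capacitated graphs. \textit{Mathematical Programming} 82 (1998), 83--109.
\bibitem{jackson} B.~Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. \textit{J. Graph Theory} 12 (1988), 429--436.
\bibitem{tardos} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \textit{Operations Research} 34 (1986), 250--256.
\bibitem{wang} R.~Y. Wang, A.~Krishnamurthy, R.~P. Martin, T.~E. Anderson, and D.~E. Culler. Towards a theory of optimal communication pipelines. Tech. Rep. UCB/CSD-98-981, UC Berkeley (1998).
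\bibitem{yang} R.~Yang. A theory of collective communications. arXiv:2612.45381.
\bibitem{zk} L.~Zhao and A.~Krishnamurthy. Bandwidth optimal pipeline schedule for collective communication. arXiv:2305.18461.
\bibitem{forestcoll} L.~Zhao, S.~Maleki, Z.~Yang, H.~Pourreza, and A.~Krishnamurthy. ForestColl: Throughput-optimal collective communications on heterogeneous network fabrics. arXiv:2402.06787.
\bibitem{bfb} L.~Zhao, S.~Pal, T.~Chugh, W.~Wang, J.~Fantl, P.~Basu, J.~Khoury, and A.~Krishnamurthy. Efficient direct-connect topologies for collective communications. arXiv:2202.03356.
\end{thebibliography}

\appendix

\section{Reduce-Scatter}

In our schedules, each element follows an out-tree whose step numbers increase strictly along every path. We can therefore apply the reversal of~\cite{bfb}: build the allgather on the transpose of $G$, then reverse all edges and the order of the steps. Each node now hears from all its children before sending their sum, with its own input added, to its parent. This is a reduce-scatter on $G$ with the same step durations. If $G$ is Eulerian, its transpose has the same cut values, so the guarantees of Theorems~\ref{thm:main} and~\ref{thm:exact}(a) carry over with the same $T^*$.

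\section{Broadcast and Allreduce}\label{sec:other}

On an Eulerian topology, reduce-scatter followed by allgather gives a $2P$-step allreduce with bandwidth runtime at most $2(1+8\rho^P)T^*$. Allreduce thus converges exponentially whenever its optimum is $2T^*$. Conditions for this are given in~\cite{zk,yang}. In general, neither broadcast nor allreduce has an analogue of Theorem~\ref{thm:main}.

\begin{restatable}{proposition}{propbroadcast}\label{prop:broadcast}
Consider the bidirectional path $1,2,3$ with unit bandwidths and data of size $M$. For broadcast from node $1$, and for sum allreduce, the infimum of $T_B$ is $M$, but every $P$-step schedule has $T_B\geq(1+1/P)M$.
\end{restatable}

\section{Proofs}\label{sec:proofs}

The lower bounds use one counting principle. Suppose all but $k$ shards are fixed, and a set of messages determines the final state of some compute node. That node recovers the $k$ free shards, so the messages have total size at least $k$.

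\proplogical*
\begin{proof}
Take as variables $\theta$, the bandwidths $x_{uv}$, and the flows that route them. Constrain the sum of these flows by $b$. For each $z\in V_c$, add a flow on the logical topology, bounded by $x$, in which every node other than $z$ has net outflow $\theta$. By the maxflow min-cut theorem, these $N$ flows exist exactly when~(\ref{eq:feasible}) holds. Maximizing $\theta$ is a linear program of polynomial size with a $\{0,\pm1\}$ matrix, so~\cite{tardos} applies. Its optimum is finite, and it is positive because the compute nodes can reach one another.

Given a schedule, let $x_{uv}$ be the total size of its messages from $u$ to $v$, divided by $T_B$. Link $e$ carries at most $b_eT_B$ in total, so $x$ is routable. Let $S\subsetneq V_c$ and fix the shards outside $S$. The messages leaving $S$ determine the states of all other compute nodes, so $T_B\,x(\delta^+(S))\geq|S|$. Hence $(x,1/T_B)$ is feasible and $1/T_B\leq\theta^*$.
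\end{proof}

\thmconsistent*
\begin{proof}
Let $r\neq u$, and let $W$ be the set of proper descendants of $u$ in $F_r$. Neither $r$ nor $u$ lies in $W$, so each node of $W$ has one entering edge in $F_r$ and one in $F_u$. Exchange these two edges at every node of $W$, obtaining $F_r'$ and $F_u'$.

Follow parents in $F_r'$. From a node outside $W$, we follow $F_r$ to $r$ without entering $W$. From a node in $W$, we follow $F_u$ until we leave $W$, which must happen because $u\notin W$. So $F_r'$ is a spanning out-tree rooted at $r$.

Now follow parents in $F_u'$. From a node in $W$, we follow $F_r$ through $W$ to $u$. From any other node, we follow $F_u$ until we reach $u$ or $W$. So $F_u'$ is a spanning out-tree rooted at $u$.

The exchange preserves the combined weight of the two trees, and neither tree can get lighter. Both new trees therefore have minimum weight. Uniqueness gives $F_u'=F_u$, so $F_u$ contains every edge of $F_r$ with head in $W$.
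\end{proof}

\thmpack*
\begin{proof}
We show that at the start of each round, $(x,\theta)$ is feasible and $x(\delta^+(S))=\theta|S|$ for every $S\in\cL$. This holds initially. Suppose it holds at the start of a round. Since $\theta>0$, the edges with $x_e>0$ form a strongly connected digraph. The minimum family therefore exists, and it is consistent by Theorem~\ref{thm:consistent}.

For $S\subsetneq V_c$, every tree rooted in $S$ has an edge leaving $S$, so $a(\delta^+(S))\geq|S|$. Each tree with root $r$ in the packing of Theorem~\ref{thm:edmonds} has $w$-weight at least $w(F_r)$. As $w\geq0$, this gives $\theta\,w\cdot a\leq w\cdot x$. Hence
\[
\sum_{S\in\cL}a(\delta^+(S))=w\cdot a\leq\frac{w\cdot x}{\theta}=\sum_{S\in\cL}|S|,
\]
and so $a(\delta^+(S))=|S|$ for every $S\in\cL$. The update therefore keeps these sets tight. By~(\ref{eq:lambda}), it also preserves feasibility and makes any newly added set tight.

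To count rounds, consider the linear subspace of $\mathbb{R}^{m+1}$ given by
\[
Z=\bigl\{(y,\phi):\ y_e=0\text{ whenever }x_e=0,\quad y(\delta^+(S))=\phi|S|\text{ for all }S\in\cL\bigr\}.
\]
At the start of a round, $Z$ contains that round's vector $(a,1)$, so $\dim Z\geq1$. A round other than the last either sets $x_e=0$ for an edge with $a_e>0$ or adds a set with $a(\delta^+(S))>|S|$. In both cases the new $Z$ is a subspace of the old one that excludes $(a,1)$. There are thus at most $m+1$ rounds. At termination $\theta=0$ and $x\geq0$, which gives both claims about the weights.
\end{proof}

\thmlabels*
\begin{proof}
(a) Fix $e$, write $n=n_e$, and let $\kappa(r)$ be the product in~(\ref{eq:label}). We prove, from the leaves of $I_e$ upwards, that the shards in the subtree of $r$ have labels spread over $(0,\kappa(r)]$ with constant density $n(r)/\kappa(r)$.

Put $\kappa'=\kappa(r)(1-1/n(r))$. The shard of $r$ itself covers $(\kappa',\kappa(r)]$ with this density. If $r$ is a leaf, then $\kappa'=0$ and we are done. Otherwise every child $q$ of $r$ has $\kappa(q)=\kappa'$. By induction, the subtrees of the children together cover $(0,\kappa']$ with density
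\[
\sum_{q}\frac{n(q)}{\kappa'}=\frac{n(r)-1}{\kappa'}=\frac{n(r)}{\kappa(r)}.
\]
At the root of $I_e$ we have $\kappa=1$ and $n=a_e$, which proves~(a).

(b) Let $e=(u,v)$, and let $r=q_0,q_1,\dots,q_k=u$ be the path in $F_r$, so that $f=(q_{k-1},u)$. We claim that $n_e(q_i)\leq n_f(q_i)$ for $i<k$. Let $r'$ lie in the subtree of $q_i$ in $I_e$. Then the $r'$--$v$ path of $F_{r'}$ visits $q_i$. By consistency, from $q_i$ onwards it agrees with the path of $F_{q_i}$, and hence with the path of $F_r$. It therefore uses $f$ after visiting $q_i$, so $r'$ lies in the subtree of $q_i$ in $I_f$. This proves the claim.

Every factor of~(\ref{eq:label}) is nondecreasing in its subtree size. Thus the factors for $q_0,\dots,q_{k-1}$ in $\psi_{r,e}(\xi)$ are at most the corresponding factors in $\psi_{r,f}(\xi)$. The one remaining factor of $\psi_{r,e}(\xi)$ is $1-1/n_e(u)=1-1/a_e\leq\rho$.
\end{proof}

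\thmmain*
\begin{proof}
Every element crosses each edge of its tree exactly once. Since $j\leq N-2$ and $d\leq N-1$, the last step is at most $L+2N-4=P$.

We check that each element is available when it is sent. Let $f$ immediately precede $e$ in its tree. If the element crosses $e$ in step $t\leq L$, then its label on $e$ exceeds $\rho^t$. By Theorem~\ref{thm:labels}(b), its label on $f$ exceeds $\rho^{t-1}$, so $t\geq2$ and it crossed $f$ by step $t-1$. If it crosses $e$ in the closing phase, then it crossed $f$ either in the geometric phase or exactly one step earlier.

Let $\ell_e=\sum_i\lambda_i\,a_e(\cF^i)\leq x_e$ and $\tau_t=\rho^{t-1}-\rho^t$. By Theorem~\ref{thm:labels}(a), edge $e$ carries exactly $\tau_t\ell_e$ in step $t\leq L$. That step takes time at most $\tau_t$, and the geometric phase takes at most $1-\rho^L$.

For the same reason, $e$ carries $\rho^L\ell_e$ over the whole closing phase. For a fixed family and root, the $N-2$ parts have equal amounts left to send over $e$, and they send them in different steps. A single step thus carries at most $\rho^L\ell_e/(N-2)$ over $e$ and takes time at most $\rho^L/(N-2)$. The $2N-4$ closing steps take at most $2\rho^L$.

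In the original time unit, we obtain $T_B\leq(1+\rho^L)/\theta^*$. Proposition~\ref{prop:logical} gives $1/\theta^*\leq T^*$, and letting $L$ grow shows that equality holds. Finally,
\[
\rho^{-(2N-4)}=\Bigl(1+\frac1{N-2}\Bigr)^{2(N-2)}<\exp(2)<8.
\]
The complexity claim was shown in \S\ref{sec:runtime}.
\end{proof}

\thmlower*
\begin{proof}
Put $n=N-1\geq3$. The unique family on the path has load $j$ on $(j,j+1)$ and $N-j$ on $(j+1,j)$, so $T^*\leq1$. Node $N$ must receive $n$ shards over bandwidth $n$, so $T^*=1$. Write $T_B=1+\eta$ with $\eta\geq0$.

\textit{A family of cuts.} Fix integers $t\geq0$ and $1\leq k\leq n/3$, and let $s=n-k$. Then $s\geq2n/3\geq N/2$, so link $(s,s+1)$ has bandwidth $s$. Fix the shards of nodes $s+1,\dots,N$. Let $Y$ be the messages over $(s,s+1)$ in steps $1,\dots,t$.

For $1\leq i\leq k+1$ and $t'\leq t+i-1$, the state of node $s+i$ after step $t'$ is determined by $Y$. This follows by induction on $t'$: each message the node receives in step $t'$ either belongs to $Y$ or comes from a neighbor whose state after step $t'-1$ is determined by $Y$. In particular, $Y$ determines the state of node $N$ after step $t+k$. Its final state is then determined by $Y$ and the later messages over $(n,N)$. Counting gives $s\leq s(T_B-R_t)+nR_{t+k}$, that is,
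\begin{equation}\label{eq:rec}
R_t\leq\eta+\frac{R_{t+k}}{1-k/n}.
\end{equation}

\textit{Solving the recurrence.} Let $z_t=40\rho^{t-P}$. We prove by downward induction that
\begin{equation}\label{eq:potential}
R_t\leq\eta\,(z_t-5\sqrt{z_t})\qquad\text{for all integers }0\leq t\leq P+n/3.
\end{equation}
For $t\geq P$ in this range, Bernoulli's inequality gives $z_t\geq40\cdot\frac23>25$, while $R_t=0$. So~(\ref{eq:potential}) holds.

For $t<P$, put $z=z_t>40$ and choose
\[
k=\lceil n/\sqrt z\,\rceil,\qquad\phi=k/n,\qquad\omega=\phi\sqrt z\geq1.
\]
If $k=1$, then $\phi\leq1/3$. If $k\geq2$, then $k<2n/\sqrt z$, so $\omega<2$ and $\phi<1/3$. In both cases~(\ref{eq:rec}) and the induction hypothesis apply, and give
\[
R_t\leq\eta\Bigl(1+z\,\frac{\rho^k}{1-\phi}-5\sqrt z\,\frac{\rho^{k/2}}{1-\phi}\Bigr).
\]
From $1-\phi\leq\rho^k\leq\exp(-\phi)\leq1-\phi+\phi^2/2$ we get
\[
\frac{\rho^k}{1-\phi}\leq1+\phi^2,\qquad\frac{\rho^{k/2}}{1-\phi}\geq(1-\phi)^{-1/2}\geq1+\frac\phi2.
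\]
If $k\geq2$, it follows that $R_t\leq\eta\,(z-5\sqrt z+1+\omega^2-\frac52\omega)$, and $1+\omega^2-\frac52\omega=(\omega-2)(\omega-\frac12)\leq0$. If $k=1$, then $\rho^k/(1-\phi)=1$, so the term $\omega^2$ is absent, and $1-\frac52\omega<0$. This proves~(\ref{eq:potential}).

At $t=0$ we obtain $1\leq R_0\leq40\eta\rho^{-P}$.
\end{proof}

\cortotal*
\begin{proof}
Apply Theorem~\ref{thm:main} with $L=\lceil(N-1)\max\{\Lambda,0\}\rceil$. Since $\rho\leq\exp(-1/(N-1))$, we have $\rho^LT^*\leq(N-1)\alpha$. The total runtime exceeds $T^*$ by at most $\alpha(L+3N-5)$, which gives the upper bound.

For the lower bound, let $k=N-2$, so that $\rho\geq\exp(-1/k)$. By Theorem~\ref{thm:lower}, the total runtime exceeds $T^*$ by at least
\[
\alpha P+\frac{T^*}{40}\exp(-P/k)\geq k\alpha\Bigl(1+\ln\frac{T^*}{40k\alpha}\Bigr)\geq k\alpha(\Lambda-3).
\]
The first inequality minimizes over real $P$, and the second uses $\ln40<4$.
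\end{proof}

\thmstrict*
\begin{proof}
Let $V'$ be the set of nodes other than the switch $w$, and let $d_s$ be the cut function after a splitting $s$. For $X\subseteq V'$ and $\bar X=V'\setminus X$, the row and column sums of $s$ give
\begin{equation}\label{eq:split}
d_s(X)=d(X)-s(X\times X)=d(X\cup\{w\})-s(\bar X\times\bar X).
\end{equation}
Call $X$ \textit{tight} if $c(X)\geq1$ and $d_s(X)=N-c(X)$. Among the rational splittings that preserve~(\ref{eq:receive}), choose $s$ with the fewest tight sets.

The new network is Eulerian, so $d_s$ is symmetric and submodular. For tight $X$ and $Y$, this has two consequences.
\begin{enumerate}[label=(\roman*)]
\item If $c(X\cap Y)\geq1$, then $X\cap Y$ and $X\cup Y$ are tight. This follows from submodularity and~(\ref{eq:receive}).
\item If $c(X\setminus Y)\geq1$ and $c(Y\setminus X)\geq1$, then $c(X\cap Y)=0$ and $X\setminus Y$ is tight. Indeed,
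\[
d_s(X)+d_s(Y)\geq d_s(X\setminus Y)+d_s(Y\setminus X)\geq 2N-c(X)-c(Y)+2c(X\cap Y),
\]
and the left side equals $2N-c(X)-c(Y)$.
\end{enumerate}

Suppose some tight set has compute nodes $C$ with $2\leq|C|\leq N-1$. Let $X^-$ and $X^+$ be the intersection and the union of all tight sets whose compute nodes are exactly $C$. Both are tight by~(i). Since the original network is strict,~(\ref{eq:split}) gives nodes $u,t\in X^-$ with $s(u,t)>0$ and nodes $u',t'\in V'\setminus X^+$ with $s(u',t')>0$.

For a small rational $\varepsilon>0$, decrease $s(u,t)$ and $s(u',t')$ by $\varepsilon$, and increase $s(u,t')$ and $s(u',t)$ by $\varepsilon$. This is again a splitting. By~(\ref{eq:split}), if $\chi$ is the indicator function of $Y$, then $d_s(Y)$ changes by
\[
\varepsilon\,\bigl(\chi(u)-\chi(u')\bigr)\bigl(\chi(t)-\chi(t')\bigr).
\]
This change is nonnegative for every tight $Y$, as one of three cases applies:
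\begin{itemize}
\item If $Y\cap V_c\subseteq C$, then $X^+\cup Y$ is tight by~(i). So $Y\subseteq X^+$ and $\chi(u')=\chi(t')=0$.
\item If $C\subseteq Y$, then $X^-\cap Y$ is tight by~(i). So $X^-\subseteq Y$ and $\chi(u)=\chi(t)=1$.
\item Otherwise $X^-\setminus Y$ is tight with compute nodes $C$ by~(ii). So $X^-\cap Y=\emptyset$ and $\chi(u)=\chi(t)=0$.
\end{itemize}
For small $\varepsilon$, every strict inequality in~(\ref{eq:receive}) stays strict. The new splitting thus preserves~(\ref{eq:receive}) and creates no tight set. But $d_s(X^-)$ increases by $\varepsilon$, contradicting the choice of $s$.
\end{proof}

\thmexact*
\begin{proof}
Scale time so that $T^*=1$.

(a) Remove the switches one by one using Theorem~\ref{thm:strict}. This gives a rational, routable, Eulerian and strict logical topology $x$. Call a node $v$ \textit{full} if $x(\delta^-(v))=N-1$. Let $E_0$ be the set of logical edges entering full nodes, and $E_1$ the set of all other logical edges.

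\textit{Families with a prescribed leaf.} Let $v$ be full. We claim that the logical topology with $v$ deleted has a spanning out-tree. If not, it has two strongly connected components $X_1,X_2$ that no edge enters. In the whole topology, all edges entering $X_1$ or $X_2$ then leave $v$. Since $x$ is Eulerian,
\[
N-1=x(\delta^+(v))\geq(N-|X_1|)+(N-|X_2|)\geq N+1,
\]
a contradiction.

Now let $e=(u,v)\in E_0$. Give weight $1$ to all edges entering or leaving $v$ except $e$, and weight $0$ to the rest. Let $\cF^e$ be the minimum family. Adding $e$ to the out-tree just found gives a spanning out-tree of weight zero, with some root $r\neq v$. Hence $v$ is a leaf of the tree $F_r$ of $\cF^e$, and it is entered by $e$.

In this family, choose a leaf $r_e$ of $I_e$ in the subtree of $r$. The path from $r_e$ to $v$ in $F_{r_e}$ visits $r$. By consistency, any edge of $F_{r_e}$ leaving $v$ would belong to $F_r$, so $v$ is a leaf of $F_{r_e}$ too. Since $n_e(r_e)=1$, we have $\psi_{r_e,e}(\xi)=\kappa_e(1-\xi)$ for some $0<\kappa_e\leq1$.

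\textit{The packing.} For a small rational $\sigma>0$, put
\[
x'=x-\sigma\sum_{e\in E_0}a(\cF^e)-\sigma\mathbf 1_{E_1},\qquad\theta'=1-\sigma|E_0|.
\]
Both are nonnegative if $\sigma$ is small. Every family has total load $N-1$ entering each node, so $x'(\delta^-(v))=\theta'(N-1)$ for every full $v$. All other constraints~(\ref{eq:feasible}) with $S\neq\emptyset$ are strict for $(x,1)$. Hence $(x',\theta')$ is feasible for small $\sigma$. Apply Theorem~\ref{thm:pack} to it, and add each $\cF^e$ with weight $\sigma$. The resulting families have total weight $1$. Their total load satisfies $\ell_e\leq x_e$ on $E_0$ and $\ell_e\leq x_e-\sigma$ on $E_1$.

\textit{The schedule.} Choose $t$ with $\rho^{t-1}\leq\kappa_e$ for all $e\in E_0$. Then choose $L\geq t$ so large that $\rho^L<\tau_t$ and $\rho^Lx_e\leq\sigma\tau_t$ for all $e$. Run the two-phase schedule on our families. As in the proof of Theorem~\ref{thm:main}, allot time $\tau_{t'}$ to each geometric step $t'$ and $\rho^L/(N-2)$ to each closing step, for a total of $1+\rho^L$.

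We shorten step $t$ by $\rho^L$. In that step, an edge $e\in E_1$ carries at most $\tau_t(x_e-\sigma)\leq(\tau_t-\rho^L)x_e$, so it needs no change. An edge $e\in E_0$ carries an amount $\sigma\tau_t/\kappa_e\geq\rho^Lx_e$ of the share of $r_e$ in $\cF^e$, and its head never forwards this data. Remove an amount $\rho^Lx_e$ of it from step $t$, leaving a load of at most $(\tau_t-\rho^L)x_e$.

In the allotted time, $e$ can carry $2\rho^Lx_e$ during the closing phase, and at most $\rho^Lx_e$ of this is in use. The removed data therefore fits into the unused capacity of the closing steps. No other transfer depends on it, so the schedule remains valid. Its bandwidth runtime is at most $1$.

(b) Let $S$ be a bottleneck cut with two compute nodes $z,z'$ outside it. Put $B=|S\cap V_c|=B_G^+(S)$ and $T_B=1+\eta$, and fix the shards outside $S$. For $0\leq t<P$, the final state of $z$ is determined by three groups of messages:
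\begin{itemize}
\item those from compute nodes in $S$ to compute nodes outside $S$ in steps $1,\dots,t$, of total size at most $B(T_B-R_t)$;
\item those from compute nodes in $S$ to $z$ in step $t+1$, of total size $\mu_z$, say;
\item all messages to $z$ after step $t+1$, of total size at most $d(\{z\})R_{t+1}$.
\end{itemize}
The same holds for $z'$. Switches do not copy, so $\mu_z+\mu_{z'}\leq B(R_t-R_{t+1})$. Adding the two counting bounds gives
\[
2B\leq2B(1+\eta-R_t)+B(R_t-R_{t+1})+\bigl(d(\{z\})+d(\{z'\})\bigr)R_{t+1}.
\]
Thus $R_t\leq2\eta+\nu R_{t+1}$, where $\nu=(d(\{z\})+d(\{z'\}))/B-1$. We have $\nu\geq1$ by~(\ref{eq:receive}), since $B\leq N-1$. Iterating from $R_P=0$ yields
\[
1\leq R_0\leq2\eta P\nu^{P-1}\leq\eta\,(2\nu)^P.
\]
So we may take $\gamma=1/(2\nu)$.
\end{proof}

\propbroadcast*
\begin{proof}
Pipelining equal chunks along $1\to2\to3$ brings the bandwidth runtime of broadcast arbitrarily close to $M$. For allreduce, reduce each chunk along $1\to2\to3$ and return its sum along $3\to2\to1$. Each link carries $M$, so the same limit holds.

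For the lower bound, fix any inputs at nodes $2$ and $3$. In both collectives, the output of node $3$ then determines the input of node $1$. Fix a step $t$. The messages over $(1,2)$ before step $t$ determine the states of nodes $2$ and $3$ after step $t-1$, and hence the state of node $3$ after step $t$. Together with the messages over $(2,3)$ after step $t$, they determine its output. The steps other than $t$ therefore have total duration at least $M$. The longest step has duration at least $T_B/P\geq M/P$, so $T_B\geq(1+1/P)M$.
\end{proof}

\end{document}
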